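\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,bm,dsfont}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bias}{Bias}

\title{\bf Direction and worst case of the bias of\\ rank-dependent inequality estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
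\maketitle

\begin{abstract}
This paper determines how far a rank-dependent estimator can overstate inequality on average when the income distribution is only assumed to have a finite mean. For every such estimator that obeys the transfer principle, we prove that its expectation is at most the population index generated by an explicit Bernstein polynomial. This gives the exact worst-case upward bias at every sample size, and shows that two-component gamma mixtures with a common rate are least favorable among all distributions. We then classify the rank-dependent indices whose plug-in estimator is never biased upward: they are exactly those with a concave non-increasing profile. The $m$th Gini index has this property only for $m\leqslant3$, and top income shares never have it. Further results include the universal inequality $\E[\widehat L(j/n)]\geqslant L(j/(n+1))$ for the sample Lorenz curve, sharp two-sided bounds for the bias of the $U$-statistic estimator of the $m$th Gini index, and the sign of that bias under two-component gamma mixtures with a common rate.
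\end{abstract}

\section{Introduction}

Many summaries of income inequality weight each income according to its rank and divide by the mean. This class of indices \citep{Mehran1976} contains the Gini coefficient, the S-Gini family \citep{Yitzhaki1983}, top income shares and the $m$th Gini index \citep{Gavilan2024,Han2025}. Their usual estimators are ratios of an $L$-statistic to the sample total, and are in general biased.

Exact results on this bias have mostly been obtained one model at a time. \cite{Deltas2003} documented the downward bias of the sample Gini coefficient and proposed the factor $n/(n-1)$. The adjusted estimator is unbiased for gamma populations \citep{Baydil2025}, as are its analogues for the $m$th Gini index and other order-statistic indices \citep{VS2025a,VS2026}. For gamma mixtures with a common rate, \cite{VS2025b} and \cite{VSQ2026} obtained bias formulas. The latter paper also gives an asymptotic lower bound, and its simulations show biases of both signs. \citet[Remark 2.5]{VQ2026} split the bias into a non-negative term and a covariance, which leaves the sign undecided. For general populations, \cite{dlP2025} and \cite{VS2026} express the expectation through Laplace transforms. These formulas allow the bias to be computed once the population is specified.

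Less is known when the population is unspecified. The Gini coefficient of a composite population is at least the population-weighted average over its parts \citep[Theorem 1]{Zagier1983}, so Jensen's inequality shows that its plug-in estimator is never biased upward. Sample Lorenz curves are also commonly held to understate inequality, a question considered by Arnold and Villase\~nor \citep[see][for background]{AS2018}. \cite{TD2015} showed that the effect is severe for top shares under heavy tails, and argued that it holds generally. To our knowledge, it has not been determined which rank-dependent indices are always underestimated, or by how much the others can be overestimated.

Our aim is to answer both questions. We show that the expectation of any rank-dependent estimator equals a binomial term minus a remainder, and that the transfer principle makes the remainder non-negative. Maximizing the bias over all distributions then reduces to maximizing a function of one variable (Theorem~\ref{thm:worst}), and the mixtures studied by \cite{VSQ2026} turn out to contain the worst case. A deterministic leave-one-out inequality gives the classification of the indices that are always underestimated, with or without replacement (Theorem~\ref{thm:class}). For the estimator of \cite{VSQ2026} we obtain, for every population and every $n\geqslant m$,
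\[
-\frac{\mathrm{CV}^2}{n}\leqslant \Bias(\widehat{IG}_m,IG_m)\leqslant\frac{\max\{2,m-1\}}{2n},
\]
where $\mathrm{CV}$ is the coefficient of variation. Neither constant can be improved.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:exp} proves the identity for the expectation, and Section~\ref{sec:upper} derives the worst-case bias from it. Section~\ref{sec:class} contains the classification. Sections~\ref{sec:mth} and~\ref{sec:sign} treat the $m$th Gini index, first for arbitrary populations and then for gamma mixtures. Section~\ref{sec:app} revisits the numerical work of \cite{VSQ2026}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and definitions}\label{sec:prelim}

Let $\mathcal F$ be the set of distributions $F$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$, and write $\Fb=1-F$. Let $\mathrm{GM}_2\subset\mathcal F$ consist of the mixtures
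\begin{equation}\label{eq:gm}
(1-w)\,\mathrm{Gamma}(\alpha_1,\lambda)+w\,\mathrm{Gamma}(\alpha_2,\lambda),
\quad 0<w<1,\quad 0<\alpha_1<\alpha_2,
\end{equation}
where $\lambda>0$ is the common rate. Throughout, $X,X_1,X_2,\ldots$ are independent with distribution $F\in\mathcal F$, and $S=X_1+\cdots+X_n$. We write $\delta_c$ for the point mass at $c$, and $q=1-p$.

\begin{definition}[Rank-dependent index]
For a continuous function $\psi:[0,1]\to\mathbb R$, called the profile, set
\[
I_\psi(F)=\frac1\mu\int_0^\infty \Fb(t)\,\psi(\Fb(t))\dd t=\E\big[\psi(\Fb(V))\big],
\]
where $V$ has density $\Fb/\mu$ on $(0,\infty)$.
\end{definition}

The profile $\psi(p)=q$ gives the Gini coefficient $G$, for which the representation through $V$ appears in \cite{MHZ2022}. The profile $\min\{1,s/p\}$ gives the top share $1-L(1-s)$, where $L$ is the Lorenz curve. For $m\geqslant2$, the $m$th Gini index $IG_m=\E[R]/(m\mu)$, with $R$ the range of $X_1,\ldots,X_m$, has profile
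\begin{equation}\label{eq:psim}
\psi_m(p)=\frac{1-p^m-q^m}{mp}=\frac1m\Bigg[\sum_{j=0}^{m-1}q^j-p^{m-1}\Bigg].
\end{equation}
We use three elementary properties.
\begin{itemize}
\item[(P1)] $I_\psi(F)$ is scale invariant. It is linear and monotone in $\psi$, and $I_1=1$.
\item[(P2)] $I_\psi(q\delta_0+p\delta_c)=\psi(p)$ for $c>0$ and $0<p\leqslant1$.
\item[(P3)] If distributions in $\mathcal F$ converge weakly to $F\in\mathcal F$, and their means converge to $\mu$, then their indices converge to $I_\psi(F)$. Indeed, the corresponding densities of $V$ converge almost everywhere, hence in $L^1$ by Scheff\'e's lemma, and $\psi$ is bounded and continuous.
\end{itemize}

\begin{definition}[Rank statistic]
Let $\bm a=(a_0,\ldots,a_n)\in\mathbb R^{n+1}$. For $\bm x\in[0,\infty)^n$, let $x_{[1]}\geqslant\cdots\geqslant x_{[n]}$ be its ordered entries, $x_{[n+1]}=0$ and $K(t)=\#\{i:x_i>t\}$. Set $T_{\bm a}(\bm 0)=a_0$ and, for $\bm x\neq\bm0$,
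\begin{equation}\label{eq:T}
T_{\bm a}(\bm x)=\frac{\sum_{k=1}^n k\,a_k\,(x_{[k]}-x_{[k+1]})}{\sum_{i=1}^n x_i}
=\frac{\int_0^\infty K(t)\,a_{K(t)}\dd t}{\sum_{i=1}^n x_i}.
\end{equation}
The Bernstein polynomial of $T_{\bm a}$ is
\[
b(p)=\sum_{k=0}^n a_k\binom nk p^kq^{n-k}.
\]
\end{definition}

Every ratio $\sum_i c_ix_{[i]}/\sum_ix_i$ has the form \eqref{eq:T}, with $a_k=(c_1+\cdots+c_k)/k$. The value $T_{\bm a}(\bm x)$ is a convex combination of the $a_k$, and it is continuous in $\bm x$ away from the origin. We abbreviate $T_{\bm a}(X_1,\ldots,X_n)$ to $T_{\bm a}$. The plug-in estimator of $I_\psi$, denoted by $\widehat I_{\psi,n}$, corresponds to $a_k=\psi(k/n)$.

\begin{remark}\label{rem:transfer}
For $k\geqslant1$, $a_k$ is the value of the statistic when $k$ individuals share all income equally. Hence, if progressive transfers never increase $T_{\bm a}$ (the Pigou--Dalton transfer principle), then $a_1\geqslant\cdots\geqslant a_n$. The number $a_0$ is irrelevant for positive incomes. With any choice $a_0\geqslant a_1$, the polynomial $b$ is then non-increasing, since
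\[
b'(p)=n\sum_{k=0}^{n-1}(a_{k+1}-a_k)\binom{n-1}{k}p^kq^{n-1-k}.
\]
\end{remark}

For arbitrary $\bm a$, the same formula for $b'$ gives
\begin{equation}\label{eq:bern}
nb(p)+qb'(p)=n\sum_{k=0}^{n-1}a_{k+1}\binom{n-1}{k}p^kq^{n-1-k}
=\frac1p\sum_{k=1}^nk\,a_k\binom nkp^kq^{n-k}.
\end{equation}

\section{Expectation of a rank statistic}\label{sec:exp}

The purpose of this section is to write $\E[T_{\bm a}]$ as $I_b(F)$ minus a remainder whose sign can be read off (Theorem~\ref{thm:identity}). Let $\Lap(z)=\E[e^{-zX}]$, let $F_z(\mathrm dx)=e^{-zx}F(\mathrm dx)/\Lap(z)$, and let $\mu_z$ be the mean of $F_z$. For $z>0$, the distribution $F_z$ has moments of all orders, and $\Lap'(z)=-\mu_z\Lap(z)$.

Two lemmas are needed. The first is an instance of the Laplace transform method of \cite{Baydil2025} and \cite{dlP2025}.

\begin{lemma}\label{lem:laplace}
For every $\bm a$ and every $F\in\mathcal F$,
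\[
\E\big[T_{\bm a}\one_{\{S>0\}}\big]=\int_0^\infty\Lap^n(z)\,\mu_z\,I_{nb+qb'}(F_z)\dd z .
\]
\end{lemma}
\begin{proof}
Since $\one_{\{S>0\}}=\int_0^\infty Se^{-zS}\dd z$ and $T_{\bm a}$ is bounded, Fubini's theorem shows that the left side equals $\int_0^\infty\Lap^n(z)\,\E_{F_z}[ST_{\bm a}]\dd z$. Under $F_z$, the count $K(t)$ is binomial with parameters $n$ and $\Fb_z(t)$. By \eqref{eq:T} and \eqref{eq:bern}, $\E_{F_z}[ST_{\bm a}]=\mu_zI_{nb+qb'}(F_z)$.
\end{proof}

For $F\in\mathcal F$ with a finite second moment and $t$ with $\Fb(t)>0$, put
\[
M(t)=\E[X\mid X>t],\qquad \ell(t)=\E\big[X\one_{\{X\leqslant t\}}\big].
\]
Then $\E[M(V)]=\E[X^2]/\mu<\infty$. For a polynomial $b$, define
\begin{equation}\label{eq:D}
D_b(F)=\Cov\big(b(\Fb(V)),M(V)\big)-\E\big[b'(\Fb(V))\,\ell(V)\big].
\end{equation}

\begin{lemma}\label{lem:D}
\begin{itemize}
\item[(a)] For $F\in\mathcal F$ and $z>0$,
\[
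\frac{\mathrm d}{\mathrm dz}I_b(F_z)=-\mu_zI_{qb'}(F_z)-D_b(F_z).
\]
\item[(b)] If $b$ is non-increasing on $[0,1]$, then $D_b(F)\geqslant0$. If $b$ is also non-constant, then $D_b(F)=0$ exactly when $F$ is concentrated on $\{0,c\}$ for some $c>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $M_z$, $\ell_z$ and $V_z$ refer to $F_z$. We have $I_b(F_z)=\int_0^\infty b(\Fb_z(t))\,g_z(t)\dd t$, where
\[
\Fb_z(t)=\frac{\E[e^{-zX}\one_{\{X>t\}}]}{\E[e^{-zX}]},\qquad
g_z(t)=\frac{\E[e^{-zX}\one_{\{X>t\}}]}{\E[Xe^{-zX}]},
\]
and $g_z$ is the density of $V_z$. On the set $\{t:\Fb(t)>0\}$, differentiation of these quotients gives
\begin{align*}
\partial_z\Fb_z(t)&=\mu_z\Fb_z(t)-\E_{F_z}\big[X\one_{\{X>t\}}\big]=-\mu_z\{1-\Fb_z(t)\}+\ell_z(t),\\
\partial_zg_z(t)&=-g_z(t)\big\{M_z(t)-\E[M_z(V_z)]\big\}.
\end{align*}
For $z$ in a compact subset of $(0,\infty)$, the functions $\Fb_z$, $g_z$ and their $z$-derivatives are bounded by $Ce^{-\eta t}$, for some $C,\eta>0$. We may therefore differentiate under the integral, and the product rule gives (a).

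(b) The functions $b(\Fb(t))$ and $M(t)$ are both non-decreasing in $t$, so their covariance is non-negative. Moreover, $b'\leqslant0\leqslant\ell$. Thus $D_b(F)\geqslant0$. If $F$ is concentrated on $\{0,c\}$, then $M(V)=c$ and $\ell(V)=0$ almost surely, and $D_b(F)=0$. Otherwise $\Fb(V)$ is non-degenerate. A non-constant $b$ is strictly decreasing, and $\Fb(s)>\Fb(t)>0$ implies $M(s)<M(t)$. The covariance is then positive.
\end{proof}

\begin{theorem}\label{thm:identity}
For every rank statistic $T_{\bm a}$, with Bernstein polynomial $b$, and every $F\in\mathcal F$,
\begin{equation}\label{eq:identity}
\E[T_{\bm a}]=I_b(F)-\int_0^\infty\Lap^n(z)\,D_b(F_z)\dd z,
\end{equation}
where the improper integral converges.
\end{theorem}
\begin{proof}
Put $H(z)=\Lap^n(z)I_b(F_z)$. By Lemma~\ref{lem:D}(a),
\begin{equation}\label{eq:H}
-H'(z)=\Lap^n(z)\,\mu_z\,I_{nb+qb'}(F_z)+\Lap^n(z)\,D_b(F_z).
\end{equation}
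By (P3), $H(z)\to I_b(F)$ as $z\downarrow0$. As $z\to\infty$, $\Lap(z)\to\Prob(X=0)$. If this probability is positive, then $\Fb_z(0)\to0$, and so $I_b(F_z)\to b(0)=a_0$. Since $I_b$ is bounded, $H(z)\to a_0\Prob(S=0)$ in all cases. Integrating \eqref{eq:H} and using Lemma~\ref{lem:laplace}, we get
\[
I_b(F)-a_0\Prob(S=0)=\E\big[T_{\bm a}\one_{\{S>0\}}\big]+\int_0^\infty\Lap^n(z)\,D_b(F_z)\dd z,
\]
which is \eqref{eq:identity}.
\end{proof}

\section{Sharp upper bound for the bias}\label{sec:upper}

We now turn \eqref{eq:identity} into an inequality, and show that it yields the exact worst case.

\begin{theorem}\label{thm:bound}
The inequality
\begin{equation}\label{eq:bound}
\E[T_{\bm a}]\leqslant I_b(F)
\end{equation}
holds for all $F\in\mathcal F$ if and only if $b$ is non-increasing on $[0,1]$. If $b$ is non-increasing and non-constant, equality holds exactly when $F$ is concentrated on $\{0,c\}$ for some $c>0$.
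\end{theorem}
\begin{proof}
Sufficiency and the equality case follow from Theorem~\ref{thm:identity} and Lemma~\ref{lem:D}(b), because $F_z$ and $F$ have the same null sets. For necessity, take $F=q\delta_1+p\delta_{1+\eta}$ with $0<p<1$, and let $K$ count the observations equal to $1+\eta$. Then
\[
T_{\bm a}=\frac{na_n+\eta Ka_K}{n+\eta K},\qquad I_b(F)=\frac{a_n+\eta\,p\,b(p)}{1+\eta p}.
\]
By \eqref{eq:bern}, $\E[T_{\bm a}]-I_b(F)=\eta\,pq\,b'(p)/n+O(\eta^2)$ as $\eta\downarrow0$. Hence \eqref{eq:bound} forces $b'(p)\leqslant0$.
\end{proof}

By Remark~\ref{rem:transfer}, the next theorem applies to every rank statistic that obeys the transfer principle.

\begin{theorem}\label{thm:worst}
Let $\psi$ be any profile. Suppose that $a_0=a_1$ and that $b$ is non-increasing. Then
\begin{equation}\label{eq:worst}
\sup_{F\in\mathcal F}\big\{\E[T_{\bm a}]-I_\psi(F)\big\}
=\sup_{F\in\mathrm{GM}_2}\big\{\E[T_{\bm a}]-I_\psi(F)\big\}
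=\max_{0\leqslant p\leqslant1}\{b(p)-\psi(p)\}.
\end{equation}
Both suprema are unchanged if the statistic is given a smaller value on the sample $\bm 0$.
\end{theorem}
\begin{proof}
By \eqref{eq:bound} and (P1), $\E[T_{\bm a}]-I_\psi(F)\leqslant I_{b-\psi}(F)\leqslant\max(b-\psi)$.

For the reverse inequality, fix $p\in(0,1)$ and let
\[
F=q\,\mathrm{Gamma}(1/\lambda,\lambda)+p\,\mathrm{Gamma}(\lambda,\lambda),\qquad\lambda\to\infty.
\]
The two components converge, together with their means, to $\delta_0$ and $\delta_1$. By (P2) and (P3), $I_\psi(F)\to\psi(p)$.

Condition on the event that exactly $k$ observations come from the second component. If $k\geqslant1$, continuity of $T_{\bm a}$ gives $T_{\bm a}\to a_k$ in probability. If $k=0$, the vector $(X_i/S)_{i\leqslant n}$ is Dirichlet with all parameters equal to $1/\lambda$. Conditionally on this event,
\[
\E\Big[\max_i X_i/S\Big]\geqslant\E\Big[\sum_i(X_i/S)^2\Big]=\frac{\lambda+1}{\lambda+n}\longrightarrow1,
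\]
so that $T_{\bm a}\to a_1=a_0$ in probability. By bounded convergence, $\E[T_{\bm a}]\to b(p)$. Taking the supremum over $p$ proves \eqref{eq:worst}.

Lowering the value at $\bm0$ cannot increase the first supremum, and it does not affect the second.
\end{proof}

Our first application is to the sample Lorenz curve. Let $\widehat L(j/n)$ be the share of $S$ held by the $j$ smallest observations, with value $0$ if $S=0$.

\begin{corollary}\label{cor:lorenz}
For every $F\in\mathcal F$ and $1\leqslant j<n$,
\[
\E\big[\widehat L(j/n)\big]\geqslant L\Big(\frac{j}{n+1}\Big).
\]
The statement becomes false if $n+1$ is replaced by $n+c$, for any constant $0\leqslant c<1$.
\end{corollary}
\begin{proof}
Let $r=n-j$. Then $1-\widehat L(j/n)=T_{\bm a}$, with $a_0=1$ and $a_k=\min\{1,r/k\}$. For all $k\geqslant0$ we have $a_k\leqslant1$ and $a_k\leqslant(r+1)/(k+1)$. Since
\[
\sum_{k=0}^n\frac1{k+1}\binom nkp^kq^{n-k}=\frac{1-q^{n+1}}{(n+1)p},
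\]
it follows that $b(p)\leqslant\min\{1,s/p\}$ with $s=(r+1)/(n+1)$. By \eqref{eq:bound}, $\E[T_{\bm a}]\leqslant1-L(1-s)$, which is the asserted inequality.

For the last claim, take $n=2r$ and $s=(r+c)/(n+c)$, and fix $p\in(1/2,1)$ with $q/p>c$. A Taylor expansion of $v\mapsto\min\{1,1/(2v)\}$ at $v=p$ gives, as $n\to\infty$,
\[
b(p)=\frac1{2p}\Big(1+\frac q{np}\Big)+o(1/n),
\qquad\text{whereas}\qquad
\frac sp=\frac1{2p}\Big(1+\frac cn\Big)+o(1/n).
\]
Thus $b(p)>s/p$ for large $n$, and Theorem~\ref{thm:worst} provides a counterexample in $\mathrm{GM}_2$.
\end{proof}

\section{Indices that are never overestimated}\label{sec:class}

This section identifies the profiles for which the plug-in estimator is never biased upward. To cover sampling without replacement as well, we first prove a deterministic counterpart of Theorem~\ref{thm:bound}.

For a non-zero vector $\bm x\in[0,\infty)^N$, let $\kappa(\bm x)$ be a random integer with
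\[
\Prob(\kappa(\bm x)=k)=\frac{k(x_{[k]}-x_{[k+1]})}{\sum_ix_i},\quad 1\leqslant k\leqslant N,
\]
and let $\kappa(\bm0)=0$. In any dimension, \eqref{eq:T} reads $T_{\bm a}(\bm x)=\E[a_{\kappa(\bm x)}]$. For $1\leqslant j\leqslant N$, put $\tau_j(\bm x)=\Prob(\kappa(\bm x)\geqslant j)$. When $\bm x\neq\bm0$,
\[
\tau_j(\bm x)=\frac{\sum_i\min\{x_i,x_{[j]}\}}{\sum_ix_i}.
\]
We write $\bm x^{-i}$ for $\bm x$ with its $i$th entry removed.

\begin{lemma}\label{lem:delete}
For $\bm x\in[0,\infty)^N$ and $1\leqslant j\leqslant N-1$,
\[
\sum_{i=1}^N\tau_j(\bm x^{-i})\geqslant j\,\tau_{j+1}(\bm x)+(N-j)\,\tau_j(\bm x).
\]
\end{lemma}
\begin{proof}
If $\bm x$ has at most one positive entry, the two sides are equal by inspection. Otherwise we may assume that $\sum_ix_i=1$ and $1>x_1\geqslant\cdots\geqslant x_N$. Write $\tau_j=\tau_j(\bm x)$ and $P=x_1+\cdots+x_j$, so that $\tau_{j+1}=jx_{j+1}+1-P$.

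If $i\leqslant j$, the $j$th largest entry of $\bm x^{-i}$ is $x_{j+1}$. Hence $\tau_j(\bm x^{-i})=(\tau_{j+1}-x_{j+1})/(1-x_i)$. By convexity of $v\mapsto1/(1-v)$,
\begin{equation}\label{eq:top}
\sum_{i\leqslant j}\tau_j(\bm x^{-i})\geqslant\frac{j(\tau_{j+1}-x_{j+1})}{1-P/j}
=j\tau_{j+1}+\frac{(1-P)(1-\tau_{j+1})}{1-P/j}.
\end{equation}
If $i>j$, the $j$th largest entry of $\bm x^{-i}$ is $x_j$. Hence
\[
\tau_j(\bm x^{-i})=\frac{\tau_j-x_i}{1-x_i}=\tau_j-\frac{(1-\tau_j)x_i}{1-x_i}.
\]
Here $x_i\leqslant P/j$ and $\sum_{i>j}x_i=1-P$, so
\begin{equation}\label{eq:bottom}
\sum_{i>j}\tau_j(\bm x^{-i})\geqslant(N-j)\tau_j-\frac{(1-P)(1-\tau_j)}{1-P/j}.
\end{equation}
Adding \eqref{eq:top} and \eqref{eq:bottom}, and using $\tau_{j+1}\leqslant\tau_j$, proves the lemma.
\end{proof}

\begin{theorem}\label{thm:class}
For a continuous profile $\psi$, the following are equivalent.
\begin{itemize}
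\item[(i)] $\psi$ is concave and non-increasing.
\item[(ii)] For all $N\geqslant2$ and $\bm x\in[0,\infty)^N$,
\[
\frac1N\sum_{i=1}^N\widehat I_{\psi,N-1}(\bm x^{-i})\leqslant\widehat I_{\psi,N}(\bm x).
\]
\item[(iii)] For every $F\in\mathcal F$, $\E[\widehat I_{\psi,n}]$ is non-decreasing in $n$ and converges to $I_\psi(F)$.
\item[(iv)] There are infinitely many $n$ such that $\E[\widehat I_{\psi,n}]\leqslant I_\psi(F)$ for all $F\in\mathrm{GM}_2$.
\end{itemize}
If these conditions fail, there is a distribution $F$ on two positive points for which
\begin{equation}\label{eq:up}
\liminf_{n\to\infty}\,n\big\{\E[\widehat I_{\psi,n}]-I_\psi(F)\big\}>0.
\end{equation}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Let $\kappa^-$ have the average of the distributions of $\kappa(\bm x^{-1}),\ldots,\kappa(\bm x^{-N})$. Given $\kappa=\kappa(\bm x)$, let $\kappa'$ equal $\kappa-1$ with probability $\kappa/N$, and $\kappa$ otherwise. Then $0\leqslant\kappa'\leqslant N-1$ and, for $1\leqslant j\leqslant N-1$,
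\[
\Prob(\kappa'\geqslant j)=\frac jN\,\tau_{j+1}(\bm x)+\Big(1-\frac jN\Big)\tau_j(\bm x),
\qquad
\E\Big[\frac{\kappa'}{N-1}\,\Big|\,\kappa\Big]=\frac\kappa N.
\]
By Lemma~\ref{lem:delete}, $\kappa^-$ is stochastically at least as large as $\kappa'$. Monotonicity of $\psi$, followed by Jensen's inequality, gives
\[
\E\Big[\psi\Big(\frac{\kappa^-}{N-1}\Big)\Big]\leqslant\E\Big[\psi\Big(\frac{\kappa'}{N-1}\Big)\Big]\leqslant\E\Big[\psi\Big(\frac\kappa N\Big)\Big],
\]
which is (ii).

(ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Taking expectations in (ii) gives monotonicity in $n$. Convergence follows from the strong law of large numbers, (P3) and bounded convergence. Clearly (iii) implies (iv).

Now suppose that (i) fails. We prove \eqref{eq:up} and then disprove (iv). Subtracting a constant, we may assume that $\psi(1)=0$. For $0<\varepsilon<1$, let
\[
f_\varepsilon(p)=I_\psi(q\delta_\varepsilon+p\delta_1)=\frac{(1-\varepsilon)\,p\,\psi(p)}{\varepsilon+(1-\varepsilon)p},\quad 0\leqslant p\leqslant1.
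\]
Suppose that every $f_\varepsilon$ were concave. Letting $\varepsilon\downarrow0$ and using continuity at $0$, we would find that $\psi$ is concave. Dividing by $1-\varepsilon$ and letting $\varepsilon\uparrow1$, we would find that $p\psi(p)$ is concave. As this function vanishes at $0$, $\psi$ would be non-increasing, and (i) would hold. Therefore some $f=f_\varepsilon$ is not concave.

We apply the classical parabola argument for Bernstein polynomials \citep[cf.][]{BB1964}. There is an interval $[r,s]$ on which $f$ falls strictly below its chord $A$ at some point. For small $c>0$, the function $f(p)-A(p)+c(p-r)(s-p)$ vanishes at $r$ and $s$ and takes a negative value. It thus attains its minimum over $[r,s]$ at some $p_0\in(r,s)$. Consequently, for suitable constants $\gamma$ and $C\geqslant0$,
\[
f(p)\geqslant f(p_0)+\gamma(p-p_0)+c(p-p_0)^2-C(p-p_0)^4,\quad0\leqslant p\leqslant1.
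\]
On $[r,s]$ this holds even with $C=0$, and elsewhere it holds for large $C$ because $f$ is bounded. Under $F=(1-p_0)\delta_\varepsilon+p_0\delta_1$ we have $\widehat I_{\psi,n}=f(K/n)$, with $K$ binomial with parameters $n$ and $p_0$. Hence
\[
\E[\widehat I_{\psi,n}]-I_\psi(F)\geqslant \frac{c\,p_0(1-p_0)}{n}-O(n^{-2}),
\]
which proves \eqref{eq:up}.

Finally, the mixtures $(1-p_0)\,\mathrm{Gamma}(\varepsilon\lambda,\lambda)+p_0\,\mathrm{Gamma}(\lambda,\lambda)$ have the same mean as $F$ and converge weakly to it as $\lambda\to\infty$. For fixed $n$ their biases converge to the bias under $F$, by (P3) and because $\widehat I_{\psi,n}$ is bounded and continuous away from the origin. So, for every large $n$, some member of $\mathrm{GM}_2$ has positive bias, and (iv) fails.
\end{proof}

Table~\ref{tab:indices} applies the criterion to standard indices. For the $m$th Gini index, \eqref{eq:psim} gives $\psi_2(p)=\psi_3(p)=q$, while $\psi_m''(0)=m^{-1}\sum_{j<m}j(j-1)>0$ for $m\geqslant4$.

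\begin{table}[ht]
\centering
\caption{Indices whose plug-in estimator is never biased upward.}\label{tab:indices}
\medskip
\begin{tabular}{lll}
\hline
Index & Profile $\psi(p)$ & Never biased upward\\
\hline
Gini & $q$ & yes\\
Bonferroni & $1-\sum_{k\geqslant1}p^k/\{k(k+1)\}$ & yes\\
S-Gini, $\nu>1$ & $1-p^{\nu-1}$ & if and only if $\nu\geqslant2$\\
\cite{Aaberge2000}, order $r\geqslant1$ & $(q+\cdots+q^r)/r$ & if and only if $r=1$\\
$m$th Gini & $\psi_m(p)$ & if and only if $m\leqslant3$\\
Top share, $0<s<1$ & $\min\{1,s/p\}$ & no\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Condition (ii) says that the jackknife estimate of the bias is non-positive for every dataset. Iterating it shows that, under simple random sampling without replacement from any finite population, the expected plug-in index is non-decreasing in the sample size and never exceeds the population value.
\end{remark}

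\begin{remark}
Jensen's inequality gives (ii) whenever $I_\psi$ is concave as a function of $F$, as it is for the Gini coefficient \citep{Zagier1983}. The class in Theorem~\ref{thm:class} is strictly larger. The profile $\min\{1,2q\}$ satisfies (i). Its index equals $1$ at $(\delta_0+\delta_1)/2$ and $1/3$ at $(\delta_1+\delta_2)/2$, but only $5/8<2/3$ at the average of these two distributions.
\end{remark}

\begin{remark}
The downward bias of top shares described by \cite{TD2015} requires assumptions on the population. For $F=0.1\,\delta_1+0.9\,\delta_2$, the richer half holds the share $10/19<0.527$. The expected share of the larger of two observations is $0.53$.
\end{remark}

\section{Bias of the $m$th Gini index estimator}\label{sec:mth}

For $n\geqslant m\geqslant2$, the estimator studied by \cite{VS2025a} and \cite{VSQ2026} is
\[
\widehat{IG}_m=\frac{n}{mS}\binom nm^{-1}\sum_{|J|=m}\Big(\max_{i\in J}X_i-\min_{i\in J}X_i\Big),
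\]
where $J$ ranges over subsets of $\{1,\ldots,n\}$, and $\widehat{IG}_m=0$ if $S=0$. Its numerator is an $L$-statistic \citep[Remark 4.1]{VS2026}. Counting the subsets $J$ with observations on both sides of a level $t$ shows that $\widehat{IG}_m=T_{\bm a}\one_{\{S>0\}}$, where
\[
a_k=\frac n{mk}\Bigg[1-\frac{\binom km+\binom{n-k}m}{\binom nm}\Bigg],\quad1\leqslant k\leqslant n,
\]
and we choose $a_0=a_1=1$. The expression in brackets has binomial mean $1-p^m-q^m$. Hence \eqref{eq:bern} becomes
\begin{equation}\label{eq:ode}
nb+qb'=n\psi_m,\qquad b(0)=\psi_m(0)=1.
\end{equation}

\begin{theorem}\label{thm:mth}
Let $c_m=\max\{1,(m-1)/2\}$. The supremum of $\Bias(\widehat{IG}_m,IG_m)$, over either $\mathcal F$ or $\mathrm{GM}_2$, equals
\[
\beta_{m,n}=\max_{0\leqslant p<1}\int_0^p\Big(\frac{1-p}{1-v}\Big)^n|\psi_m'(v)|\dd v .
\]
Moreover, $\beta_{m,n}\leqslant c_m\,n^{-n/(n-1)}<c_m/n$, the first inequality being an equality for $m=2,3$. For each $m$, $n\beta_{m,n}\to c_m$ as $n\to\infty$.
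\end{theorem}
\begin{proof}
By \eqref{eq:psim},
\[
-\psi_m'(p)=\frac1m\Bigg[\sum_{j=1}^{m-2}jq^{j-1}+(m-1)(q^{m-2}+p^{m-2})\Bigg].
\]
This is identically $1$ for $m=2,3$. For $m\geqslant3$ we have $q^{m-2}+p^{m-2}\leqslant1$. Thus, for all $m\geqslant2$,
\[
0<-\psi_m'(p)\leqslant-\psi_m'(0)=c_m.
\]
Let $d=b-\psi_m$. By \eqref{eq:ode}, $(d/q^n)'=-\psi_m'/q^n$ on $[0,1)$ and $d(0)=d(1)=0$. Therefore
\[
d(p)=\int_0^p\Big(\frac{1-p}{1-v}\Big)^n|\psi_m'(v)|\dd v\geqslant0,\quad 0\leqslant p<1.
\]
Also $qb'=-nd\leqslant0$, so Theorem~\ref{thm:worst} applies and gives the first claim. Next,
\[
d(p)\leqslant c_m\int_0^p\Big(\frac{1-p}{1-v}\Big)^n\dd v=c_m\,\frac{q-q^n}{n-1},
\]
with equality for $m=2,3$. The right side is largest at $q=n^{-1/(n-1)}$, where it equals $c_mn^{-n/(n-1)}$. Finally, for fixed $p\in(0,1)$, the kernel $n\{(1-p)/(1-v)\}^n$ on $[0,p]$ concentrates at $v=p$, and its mass tends to $q$. Hence $n\,d(p)\to q|\psi_m'(p)|$. Letting $p\downarrow0$ gives $\liminf_n n\beta_{m,n}\geqslant c_m$.
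\end{proof}

\begin{remark}
For $m=2$, the polynomial $b(p)=(nq-q^n)/(n-1)$ is concave. Since $G=\E[F(V)]$, inequality \eqref{eq:bound} and Jensen's inequality show that the estimator of \cite{Deltas2003} satisfies
\[
\E[\widehat{IG}_2]\leqslant\frac{nG-G^n}{n-1}
\]
for every population. The mixtures in the proof of Theorem~\ref{thm:worst} approach every point of this curve.
\end{remark}

The upper bound requires no second moment. With one, an elementary argument gives a non-asymptotic lower bound.

\begin{proposition}\label{prop:lower}
If $F\in\mathcal F$ has variance $\sigma^2\in(0,\infty)$ and $\mathrm{CV}=\sigma/\mu$, then
\[
\Bias(\widehat{IG}_m,IG_m)\geqslant-\frac{IG_m\,\mathrm{CV}^2}{n\,IG_m+\mathrm{CV}^2}\geqslant-\frac{\mathrm{CV}^2}n .
\]
For no $n\geqslant m$ can the last bound be replaced by $-c\,\mathrm{CV}^2/n$ with $c<1$.
\end{proposition}
\begin{proof}
The range $R$ is $1$-Lipschitz in each argument, so $x\mapsto\E[R\mid X_1=x]$ is $1$-Lipschitz and $\Cov(R,X_1)\leqslant\sigma^2$. Thus $\E[RS]\leqslant n\mu\E[R]+m\sigma^2$. By symmetry and the Cauchy--Schwarz inequality,
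\[
\E[\widehat{IG}_m]=\frac nm\,\E\Big[\frac RS\one_{\{S>0\}}\Big]\geqslant\frac nm\,\frac{(\E[R])^2}{\E[RS]}\geqslant\frac{n\,IG_m^2}{n\,IG_m+\mathrm{CV}^2},
\]
which gives both bounds. For sharpness, take $F=(1-\varepsilon)\delta_1+\varepsilon\delta_{1+\eta}$. Up to terms of order $\varepsilon^2$, we have $IG_m=\varepsilon\eta$, $\mathrm{CV}^2=\varepsilon\eta^2$ and $\E[\widehat{IG}_m]=n\varepsilon\eta/(n+\eta)$. Hence $n\Bias/\mathrm{CV}^2\to-n/(n+\eta)$ as $\varepsilon\downarrow0$. Now let $\eta\downarrow0$.
\end{proof}

For $m\geqslant4$, both $\widehat{IG}_m$ and the plug-in estimator can be biased upward. Theorem~\ref{thm:identity} shows how to avoid this. Write $(k)_j=k(k-1)\cdots(k-j+1)$, and let $\widetilde{IG}_m$ be the rank statistic with coefficients
\[
\widetilde a_k=\frac1m\Bigg[\sum_{j=0}^{m-1}\frac{(n-k)_j}{(n)_j}-\frac{(k)_{m-1}}{(n)_{m-1}}\Bigg],\quad0\leqslant k\leqslant n.
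\]
For $m=2$ this is the ordinary plug-in Gini coefficient.

\begin{corollary}\label{cor:cm}
For every $F\in\mathcal F$, the sequence $e_n=IG_m-\E[\widetilde{IG}_m]$, $n\geqslant m$, tends to zero and is completely monotone. That is, $(-1)^r\Delta^re_n\geqslant0$ for all $r\geqslant0$, where $\Delta e_n=e_{n+1}-e_n$. In particular, $\widetilde{IG}_m$ is never biased upward.
\end{corollary}
\begin{proof}
The factorial moments of the binomial distribution show that the Bernstein polynomial of $\widetilde{IG}_m$ is $\psi_m$ for every $n\geqslant m$. By Theorem~\ref{thm:identity} and Lemma~\ref{lem:D}(b),
\[
(-1)^r\Delta^re_n=\int_0^\infty\Lap^n(z)\{1-\Lap(z)\}^rD_{\psi_m}(F_z)\dd z\geqslant0 .
\]
Since $\Lap(z)<1$ for $z>0$, dominated convergence gives $e_n\to0$.
\end{proof}

\section{Sign of the bias under gamma mixtures}\label{sec:sign}

We now determine the sign of the bias of $\widehat{IG}_m$ within the least favorable family $\mathrm{GM}_2$. Fix $m\geqslant2$ and $\alpha_1<\alpha_2$. For $0\leqslant v\leqslant1$, let $h(v)$ be the $m$th Gini index of the mixture \eqref{eq:gm} with weight $v$ on the second component. By scale invariance, $h$ does not depend on $\lambda$.

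\begin{theorem}\label{thm:sign}
The function $h$ has a unique maximizer $w_*\in[0,1]$. For the mixture \eqref{eq:gm}, exactly one of the following cases holds.
\begin{itemize}
\item[(a)] $w\leqslant w_*$. Then $\Bias(\widehat{IG}_m,IG_m)<0$ for every $n\geqslant m$.
\item[(b)] $h(w)\leqslant h(0)$. Then $\Bias(\widehat{IG}_m,IG_m)>0$ for every $n\geqslant m$.
\item[(c)] $w>w_*$ and $h(w)>h(0)$. Then there is an integer $n_0\geqslant m$ such that the bias is negative for $m\leqslant n<n_0$, non-negative for $n=n_0$, and positive for $n>n_0$.
\end{itemize}
\end{theorem}
\begin{proof}
The function $p\psi_m(p)=(1-p^m-q^m)/m$ is strictly concave, and the two components have different survival functions. Hence $h$ is a continuous, strictly concave function divided by a positive affine function. It follows that
\begin{equation}\label{eq:quasi}
h(v)>\min\{h(v_1),h(v_2)\}\quad\text{whenever }v_1<v<v_2.
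\end{equation}
Thus $h$ has a unique maximizer $w_*$, increases strictly on $[0,w_*]$ and decreases strictly on $[w_*,1]$. In particular, the three cases are disjoint and exhaustive.

The tilted distribution $F_z$ is a gamma mixture with the same shapes, rate $\lambda+z$, and weight $w_z$ given by
\[
\frac{w_z}{1-w_z}=\frac w{1-w}\Big(\frac\lambda{\lambda+z}\Big)^{\alpha_2-\alpha_1}.
\]
Put $u=\Lap(z)$ and $v(u)=w_z$. Then $v$ is an increasing bijection from $(0,1)$ onto $(0,w)$. Lemma~\ref{lem:laplace} and \eqref{eq:ode} give
\[
\Bias(\widehat{IG}_m,IG_m)=n\int_0^1u^{n-1}\{h(v(u))-h(w)\}\dd u .
\]
In case (a) the integrand is negative. In case (b) it is positive, by \eqref{eq:quasi}. In case (c) there is $u_0\in(0,1)$ such that it is negative on $(0,u_0)$ and positive on $(u_0,1)$. The bias then has the sign of
\[
\int_0^1(u/u_0)^{n-1}\{h(v(u))-h(w)\}\dd u,
\]
which increases strictly with $n$ and tends to $+\infty$.
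\end{proof}

\section{Application}\label{sec:app}

The common-rate experiments in Table~1 of \cite{VSQ2026} use $\alpha_1=0.5$ and $w=0.4$, and their proper mixtures have $\alpha_2\in\{1,2,5\}$. For $m=2$, the population values reported there are $h(0)=0.6366$ and $h(w)=0.5914$, $0.5802$, $0.6068$. For $m=4$, they are $h(0)=0.5874$ and $h(w)=0.5435$, $0.5306$, $0.5495$. These values place all six designs in case (b) of Theorem~\ref{thm:sign}, so the true bias is positive at every sample size. This accounts for the positive entries in that table. The one negative entry among these designs ($m=4$, $\alpha_2=1$, $n=50$) must be attributed to the simulation.

The same paper analyzes $n=7{,}958$ Italian household incomes, and the models it selects have different rates, so its bias formula does not apply. Under independent sampling, Theorem~\ref{thm:mth} bounds the upward bias by $1.3\times10^{-4}$ for $m=2$ and by $1.9\times10^{-4}$ for $m=4$, without any fitted model. If the population coefficient of variation is at most $1$ (the sample value is about $0.75$), Proposition~\ref{prop:lower} bounds the downward bias by $1.3\times10^{-4}$ for every $m$.

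\section{Concluding remarks}\label{sec:concl}

For rank statistics obeying the transfer principle, the largest upward bias over all income distributions is given by a binomial calculation, and two-component gamma mixtures with a common rate approach it. The same mixtures decide whether a plug-in estimator is never biased upward, which happens exactly when the profile is concave and non-increasing. For the $m$th Gini index, we obtained sharp bounds on both sides and an estimator whose expectation increases to the population value for every distribution.

Three questions are not settled here. Our bounds cover gamma mixtures with any number of components and arbitrary rates, but Theorem~\ref{thm:sign} gives the sign only for two components with a common rate. The arguments use linearity in the order statistics, so they do not cover the nonlinear kernels considered by \cite{VQ2026}. Finally, we do not know whether Lemma~\ref{lem:delete} has an analogue for surveys with unequal inclusion probabilities.

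\end{document}
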